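# The Price of Anarchy of the Best Informational Mechanism for Crowd-dependent Learning on Parallel Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A navigation platform learns about a road from the drivers it sends there, and a larger crowd brings both better reports and more congestion. Li and Duan modeled this trade-off and asked how much efficiency a platform can secure without payments. We answer this question for nonatomic users on independent parallel paths. Users see only their own recommendation, do not know their time slot, and play the equilibrium selected by the platform.

When all paths have the same linear congestion cost and congestion does not carry over between slots, the price of anarchy (PoA) of the best informational mechanism is exactly $16/7$. The upper bound holds for any number of paths, any discount factor, any hidden state processes, and any learning technology in which more users never hurt. It comes from a reduction that makes an arbitrary learning policy incentive compatible through one hidden lottery. The matching lower bound uses three paths with time-varying accuracy. Another example, with Li and Duan's own cost function, forces a ratio near $2$, so their bound of $5/4$ does not hold for such users. With congestion slopes in $[1,a]$ and linear carry-over that contracts in mean square at rate $\tau<1$, the best PoA lies between $\kappa+1$ and $(8\kappa+4)/3$, where $\kappa=a/(1-\tau)$.

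## I. Introduction

Crowdsourced navigation relies on drivers to observe the roads they use. A driver wants a short trip now, while the platform also needs reports that will shorten later trips. Since charging drivers is rarely practical, the platform's main instrument is its choice of what to tell them.

Work on incentivized exploration shows that private recommendations can induce selfish agents to explore [2], also when they interact in a game [3]. Uncertainty about arrival times helps considerably. With one traveler per slot and no congestion, hiding the history makes the optimal two-path policy incentive compatible [4]. More generally, low swap regret gives approximate incentive compatibility in bandit problems [5].

Congestion changes the problem. For a static network with known affine costs, selfish routing loses a factor of at most $4/3$ [6]. With learning, the literature treats public information [7], one traveler per slot [8], and roads whose state is revealed by a single driver or by any positive flow [9], [10].

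Li and Duan [1] introduced a model in which the size of the crowd matters for learning. More users on a path make the fused report more accurate and reduce an error cost paid by later users. They proposed a combined hiding and probabilistic recommendation (CHAR) mechanism, and stated that its PoA is below $5/4$ and is optimal among informational mechanisms.

Crowd-dependent learning raises two difficulties. First, *small changes in flow can be expensive*. Moving a few users off a path may destroy its information, so the marginal comparison behind static PoA bounds is unavailable. Second, *defection can spread*. When the users of one path leave, they change the incentives on all other paths, and the optimal policy may have relied on the lost information when routing elsewhere. We know of no earlier constant bound that handles both effects.

Our contributions are as follows. They concern independent parallel paths and nonatomic users who see only their recommendation and do not know their slot.

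- *Limits of informational mechanisms:* With the cost function of [1], every informational mechanism can lose a factor arbitrarily close to $2$ (Lemma 2). If accuracy varies over time, the loss can approach $16/7$, even with no error cost (Theorem 1).
- *A matching mechanism:* For unit congestion slopes without carry-over, every learning policy can be converted into an exactly incentive-compatible mechanism that costs at most $16/7$ times as much (Theorem 2). Beyond continuity of costs, we need only that more users never worsen reports or error costs.
- *Extension to congestion carry-over:* With unequal slopes and mean-square stable linear carry-over, the best PoA is $\Theta(\kappa)$ (Theorem 3). It does not grow with the number of paths or with the difficulty of learning.

Several tools are borrowed. Reading the multipliers of incentive constraints as a Markov chain, and answering with a product distribution, comes from existence proofs for correlated equilibria [11], [12]. Simulated data are used to create incentives in [13]. Our overflow equations have the form of the clearing equations of [14].

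Section II gives the model and Section III formulates the design problem. Section IV presents the lower bounds, Section V the mechanism, and Section VI the extension. Section VII concludes. All proofs are in the Appendix.

## II. System Model

### A. Dynamic Congestion Model

Paths $0,1,\dots,M$, with $M\ge1$, join an origin to a destination. In slot $t=0,1,\dots$, a random mass $N(t)\in[0,N_{\max}]$ of users arrives, and a mass $n_i(t)$ takes path $i$. Each user travels once. The discount factor is $\rho\in(0,1)$.

Path $i$ has a hidden state process $\theta_i$, which need not be Markov or stationary. A user on path $i$ pays

$$c_i(t)=n_i(t)+\ell_{i,t}\big(\theta_i(0{:}t),\,n_i(0{:}t)\big). \tag{1}$$

The first term is the congestion cost. We call the second the *intrinsic cost*.

**Assumption 1.** The processes $N,\theta_0,\dots,\theta_M$ are independent. Each $\ell_{i,t}$ is nonnegative, and is continuous and nonincreasing in the flows. Also, $\mathbb E\sum_t\rho^t\ell_{i,t}(\theta_i(0{:}t),0)<\infty$.

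In [1], path 0 has a constant intrinsic cost. On the other paths it is a random latency plus an error cost $V(n_i(t-1))$, with $V$ decreasing. That model also lets earlier traffic raise the latency, which we treat in Section VI.

### B. Crowd-dependent Learning Model

At the end of slot $t$, the platform receives a report on each path $i$. Given the past and all hidden states, the reports are independent, and the law of report $i$ depends only on $i$, $t$, $\theta_i(t)$ and $n_i(t)$. All spaces are standard Borel and all kernels are measurable.

**Assumption 2.** For $n'\le n$, a report from mass $n'$ can be produced by garbling a report from mass $n$, without knowing $\theta_i(t)$.

This is monotonicity in Blackwell's order [15]. It allows increasing returns and sharp thresholds. It also covers the majority vote of [1], whose detection probability $q_H(n)$ increases and whose false alarm probability $q_L(n)\le q_H(n)$ decreases. Indeed, given a binary report $y$ from mass $n$, output 1 with probability

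$$q_L(n')+\big(y-q_L(n)\big)\,\frac{q_H(n')-q_L(n')}{q_H(n)-q_L(n)} .$$

## III. Problem Formulations for the Social Optimum and Informational Mechanisms

### A. Socially Optimal Policy

A *policy* chooses flows $n_i(t)\ge0$ with sum $N(t)$, using $N(0{:}t)$, earlier reports and private randomness. For processes $x$ and $y$, write

$$\langle x,y\rangle=\mathbb E\sum_{t\ge0}\rho^t x(t)y(t),\qquad \|x\|^2=\langle x,x\rangle .$$

The social cost of a policy is $C=\sum_i\langle n_i,c_i\rangle$. Let $C^*$ be its infimum over all policies.

### B. Informational Mechanisms

The platform commits to a policy and realizes the flows through private recommendations, assigned uniformly at random. A user knows the model and the policy, but sees only her recommendation.

In particular, she does not know $t$, and her belief weights slot $t$ by $\rho^tN(t)$. This is her exact posterior in the steady state of a system that restarts unobserved with probability $1-\rho$ after each slot. Related assumptions appear in [1], [4], [5].

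**Definition 1 (Informational mechanism).** An informational mechanism is a policy that is *obedient*, meaning that

$$G_{ij}:=\langle n_i,\;c_i-c_j\rangle\le0\qquad\text{for all }i\ne j. \tag{2}$$

Condition (2) says that a user advised to take path $i$ gains nothing by taking path $j$. It is the Bayes correlated Wardrop condition [16]. Any equilibrium of a richer signaling scheme gives an obedient policy, by replacing each signal with the path chosen in response.

The PoA of the best informational mechanism is

$$\mathrm{PoA}^*=\sup_{\text{instances with }C^*>0}\ \ \inf_{\text{obedient policies}}\ \frac{C}{C^*}.$$

As in [1], users follow incentive-compatible recommendations. In the terminology of [17], this is a price of stability.

## IV. Limits of Informational Mechanisms via PoA Analysis

We first show that users' uncertainty about their slot is necessary.

**Lemma 1.** If users know their slot, the ratio of the best equilibrium cost to $C^*$ is unbounded, whatever else is disclosed. In particular, the myopic policy has infinite PoA.

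The proof is in Appendix A. Once slots are hidden, early explorers can be pooled with later beneficiaries. The next lemma shows that pooling still leaves a substantial loss.

**Lemma 2.** Let $M=1$, $N(t)=1$, $n_1(-1)=0$, and

$$c_0(t)=n_0(t),\qquad c_1(t)=n_1(t)+V(n_1(t-1)),\qquad V(x)=\eta+(1-4x^2)^+,$$

with $\eta>0$. No informational mechanism uses path 1, and $C/C^*\ge2-o(1)$ as $\eta\to0$ and $\rho\to1$.

The proof is in Appendix B. A crowd large enough to make path 1 reliable leaves path 0 too attractive. This is the cost function of [1] with zero latencies, so the bound $5/4$ in [1, Theorem 2] cannot hold under (2).

With two stochastic paths, the loss can be larger.

**Theorem 1.** For every $M\ge2$, $\rho\in(0,1)$ and $\eta>0$, some instance satisfying Assumptions 1 and 2 has $C\ge(16/7-\eta)C^*$ under every informational mechanism. In this instance, path 0 is deterministic, intrinsic costs do not depend on flows, and the crowd size needed for a useful report varies over time.

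The proof is in Appendix C. Each stochastic path first needs a very large crowd, whose members envy path 0. Its later users benefit, but by slightly too little to compensate. Both paths are abandoned, which also harms the quarter of the traffic that should have used path 0 anyway.

## V. The Hidden Lottery and Rerouting Mechanism

Fix any policy, called the *reference policy*. Denote its flows by $g_i$, its intrinsic costs by $b_i$, and its social cost by $C(g)=\sum_i\langle g_i,g_i+b_i\rangle$.

### A. Rerouting Rules

**Definition 2 (Rerouting rule).** A rule is a pair $(S,\Phi)$, where $S$ is a set of paths and $\Phi$ maps $\{x\in\mathbb R_+^{M+1}:\sum_i x_i\le N_{\max}\}$ to itself. The map preserves total mass, is 1-Lipschitz in the $\ell_1$ norm, and satisfies $\Phi_i(x)\ge x_i$ for $i\in S$.

Paths in $S$ are *protected* and the others are *released*. To execute a rule, the platform runs the reference policy internally and routes $f(t)=\Phi(g(t))$.

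- On a protected path, it garbles the real report down to mass $g_i(t)$ and gives the result to the reference policy.
- On a released path, it gives the reference policy reports from an independent simulated copy of that path.

**Lemma 3.** Let $(N,\theta,g)$ be a run of the reference policy, and let $\theta'$ be an independent copy of $\theta$. Under every rule, flows and costs have the same joint law as

$$f=\Phi(g),\qquad c_i=\begin{cases}f_i+\ell_i(\theta_i,f_i),&i\in S,\\ f_i+\ell_i(\theta_i',f_i),&i\notin S.\end{cases}$$

In particular, $c_i\le f_i+b_i$ for $i\in S$.

The proof is in Appendix D. Releasing one path therefore leaves the reference policy's behavior on all other paths intact.

### B. Mechanism Design and Analysis

**Definition 3 (HLR mechanism).** A hidden lottery and rerouting (HLR) mechanism draws one rule from a finite list before slot 0. It keeps the outcome secret and executes that rule in every slot.

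We find a good lottery by pricing the constraints (2). For multipliers $\lambda_{ij}>0$, $i\ne j$, define

$$L=\tfrac34C+\sum_{i\ne j}\lambda_{ij}G_{ij}. \tag{3}$$

We read $\lambda_{ij}$ as a rate at which traffic drifts from $i$ to $j$, and build rules that follow this drift.

Let $P$ be a stochastic matrix with zero diagonal. Path $i$ receives its own traffic $g_i$ and an inflow $I_i$. It retains $f_i$ and passes the rest along $P$:

$$f_i=\Gamma_i(g_i,I_i),\qquad I_j=\sum_i(g_i+I_i-f_i)P_{ij}. \tag{4}$$

Here $\Gamma_i=\Gamma_i^+$ if $i$ is protected, and $\Gamma_i=\Gamma_i^-$ otherwise. To analyze (4), we use a *token* that moves according to $P$ and, on each visit to a path $j$, stops with a given probability.

**Lemma 4.** Let each $\Gamma_i^\pm(x,I)$ be continuous and piecewise linear, with $\Gamma_i^\pm(0,0)=0$ and $\Gamma_i^+\ge\max\{x,\Gamma_i^-\}$. Suppose its slopes in $x$ lie in $[0,1]$ and its slopes in $I$ lie in $[\underline q_i,\bar q_i]\subset(0,1]$.

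1. For every $S$, system (4) has a unique solution with $I\ge0$, and $g\mapsto f$ defines a rerouting rule.
2. Fix the status of all paths except $i$. Let superscripts $+$ and $-$ denote the solutions with $i$ protected and released, and put $z=(\Gamma_i^+-\Gamma_i^-)(g_i,I_i^+)$. Then $I^-\ge I^+$. Moreover, for some stopping probabilities $\tilde q_j\in[\underline q_j,\bar q_j]$, where $\tilde q_i$ is a secant slope of $\Gamma_i^-$,
$$f_j^--f_j^+=z\cdot\Pr(\text{a token leaving }i\text{ stops at }j)\qquad(j\ne i).$$

The proof is in Appendix E. Releasing a path raises the flow on every other path in every slot, so it can only lower their intrinsic costs. This lets us cancel the unknown intrinsic costs of released paths from (3).

**Proposition 1.** Under Assumptions 1 and 2, for all multipliers $\lambda_{ij}>0$, some lottery over rules satisfies

$$L\le\sum_i\Big(\tfrac{12}{7}\|g_i\|^2+\tfrac54\langle g_i,b_i\rangle\Big).$$

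The proof is in Appendix F. It protects paths independently and gives special treatment to paths where the drift accumulates. A separation argument then removes the multipliers.

**Theorem 2.** Under cost (1) and Assumptions 1 and 2, for every reference policy there is an obedient HLR mechanism, using at most $M^2+M+2$ rules, with

$$C\le\sum_i\Big(\tfrac{16}{7}\|g_i\|^2+\tfrac53\langle g_i,b_i\rangle\Big)\le\tfrac{16}{7}\,C(g).$$

Consequently, $\mathrm{PoA}^*=16/7$ for every $M\ge2$ and every $\rho\in(0,1)$.

The proof is in Appendix G. The reference policy need not be optimal. Any approximation guarantee for the learning problem therefore transfers to selfish users, with a further factor of at most $16/7$.

## VI. Extension to Unequal Slopes and Congestion Carry-over

We now replace (1) by

$$c_i(t)=w_i(t)+\ell_{i,t}\big(\theta_i(0{:}t),n_i(0{:}t)\big),\qquad w_i(t)=a_in_i(t)+\alpha_i(t-1)\,w_i(t-1). \tag{5}$$

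Here $w_i(-1)=0$, $a_i\in[1,a]$, and $\alpha_i(t)\ge0$ is a function of $\theta_i(t)$. For $a_i=1$, the leftover latency $d_i=w_i-n_i$ obeys $d_i(t+1)=\alpha_i(t)(d_i(t)+n_i(t))$, a linear case of the dynamics in [1].

We assume mean-square stability:

$$\rho\,\mathbb E\big[\alpha_i(t)^2\mid\theta_i(0{:}t-1)\big]\le\tau^2<1\quad\text{almost surely}. \tag{6}$$

This permits hazard states with $\alpha_i(t)>1$.

**Theorem 3.** Let $\kappa=a/(1-\tau)$. Under (5), (6) and Assumptions 1 and 2, every reference policy admits an obedient HLR mechanism with $C\le\frac{8\kappa+4}{3}C(g)$. Over all such instances and discount factors,

$$\kappa+1\le\mathrm{PoA}^*\le\frac{8\kappa+4}{3}.$$

The proof is in Appendix H.

## VII. Conclusion

On independent parallel paths, with users who do not know their slot, information alone keeps the loss from crowd-dependent learning bounded. The worst-case factor is exactly $16/7$ for unit slopes without carry-over, and $\Theta(\kappa)$ in the linear extension.

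For $M=1$, and for the narrower class with time-invariant accuracy and error cost, our bounds without carry-over are $2$ and $16/7$. We do not treat nonlinear carry-over or the linear path graphs of [1], and we make no claim about the time needed to compute the lottery.

## Appendix

### A. Proof of Lemma 1

Let $N=1$, $c_0=H+n_0$, and $c_1(t)=n_1(t)+(H+2)(1-n_1(t-1))$, with $n_1(-1)=0$. If path 1 was empty in the previous slot, it is strictly worse than path 0. By induction it is never used, and the cost is $(H+1)/(1-\rho)$.

Sending everyone to path 1 costs $H+2+1/(1-\rho)$. Let $\rho\to1$ and then $H\to\infty$. ∎

### B. Proof of Lemma 2

Let $\psi(x)=\min\{2x^2,1/2\}$, so that $V=\eta+1-2\psi$. For $x,x'\in[0,1]$,

$$x(1-2x)+\psi(x)\le\min\{x,\tfrac12\}\le\psi(x')+x\big(1-2\psi(x')\big).$$

The second inequality holds because its right side is a convex combination of $1/2$ and $x$. Taking $x=n_1(t)$ and $x'=n_1(t-1)$ gives

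$$n_1(t)\big(c_0(t)-c_1(t)\big)\le\psi(n_1(t-1))-\psi(n_1(t))-\eta\,n_1(t).$$

The discounted sum of the $\psi$ terms is nonpositive, so $G_{10}\ge\eta\langle n_1,1\rangle$. Obedience forces $n_1=0$, and hence $C=1/(1-\rho)$. An equal split costs $\frac12+\frac{1+\eta}{2(1-\rho)}$. ∎

### C. Proof of Theorem 1

We describe an undiscounted instance with $T$ slots and unit demand. To obtain discount factor $\rho$, multiply demand, thresholds and latencies in slot $t$ by $\rho^{-t/2}$, and set $N(t)=0$ for $t\ge T$. This leaves $C$ and every $G_{ij}$ unchanged.

*1) The instance.* Let $u$ be a large integer, and put $T=6u^2-u$ and $B=T+1$. Path 0 has zero intrinsic cost. Paths $3,\dots,M$ always have intrinsic cost $B$, so no obedient policy uses them. Paths 1 and 2 follow this schedule.

| Phase | Length | Active paths | Threshold |
|---|---|---|---|
| I | $u^2$ | 1 | $3/4$ |
| II | $u^2$ | 2 | $3/4$ |
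| III | $4u^2-u$ | 1 and 2 | $3/8$ |

An inactive path has latency $B$. In each active slot except its first, a path independently has a hazard with probability $\pi=1/(2T^2)$. Its latency is $B/\pi$ under a hazard and zero otherwise.

If the flow on an active path meets the threshold, the report reveals whether that path's next active slot has a hazard. All other reports are blank. Assumptions 1 and 2 hold.

*2) The optimum.* Send the threshold flow to every active path and the rest to path 0. Once any hazard is announced, use only path 0. A hazard occurs with probability at most $2\pi T$, so

$$C^*\le 2u^2\cdot\tfrac58+4u^2\cdot\tfrac{11}{32}+2\pi T^2=\tfrac{21}{8}u^2+1 .$$

*3) Obedient policies.* Fix $i\in\{1,2\}$. Call an active slot *clear* if it is the first active slot of $i$, or if the preceding active slot met the threshold. In every other slot, the expected latency given the platform's information is $B$.

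Let $X$ be the length of the initial run of active slots that meet the threshold. Let $Z$ be the number of other clear slots, and let $U$ be the total flow on $i$ in slots that are not clear. Since $n_0\le1-n_i$,

$$-G_{i0}\le\mathbb E\sum_t\big[n_i(1-2n_i)-n_i\ell_{i,t}\big].$$

We bound three contributions.

- The initial run contributes at most $-\frac38\min\{X,u^2\}+\frac3{32}(X-u^2)^+$. This is at most $-X/(60u)$, because $X\le5u^2-u$.
- The other clear slots contribute at most $Z/8$. If $Z\ge2$, some slot that was not clear met its threshold, so $U\ge3/8$. Hence $Z\le1+\frac83TU$.
- Slots that are not clear contribute at most $-(B-1)\mathbb EU=-T\,\mathbb EU$ in expectation.

Obedience now gives

$$\frac{\mathbb EX}{60u}+\frac23T\,\mathbb EU\le\frac18 .$$

The expected total flow on path $i$ is therefore at most $\mathbb E(X+Z+U)\le7.5u+2$. Since $n_0^2\ge1-2(n_1+n_2)$, we get $C\ge T-30u-8$. The ratio of this bound to $\frac{21}{8}u^2+1$ tends to $16/7$. ∎

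### D. Proof of Lemma 3

Let $\hat\theta_i$ be the real state for $i\in S$ and the simulated state otherwise. By independence, $(N,\hat\theta)$ has the law of $(N,\theta)$.

On protected paths $f_i(t)\ge g_i(t)$, so the garbling is available. By induction on $t$, every report given to the reference policy has the correct conditional law for $\hat\theta_i(t)$ and $g_i(t)$. Thus $(N,\hat\theta,g)$ is distributed as a run of that policy.

The real states of released paths are never used, so they are independent of this run. Relabeling gives the stated representation. The last claim follows from $f_i\ge g_i$ and the monotonicity of $\ell_i$. ∎

### E. Proof of Lemma 4

The slope conditions give $0\le\Gamma_i\le g_i+I_i$. They also make the update of $I$ in (4) an $\ell_1$ contraction, so the solution exists and is unique. Summing (4) gives $\sum_if_i=\sum_ig_i$. Protected paths satisfy $f_i\ge g_i$.

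For two inputs, write the differences using secant slopes:

$$\Delta f_j=\nu_j\Delta g_j+\tilde q_j\Delta I_j,\qquad \nu_j\in[0,1].$$

The resulting linear system says that a unit of $\Delta g_j$ stays at $j$ with probability $\nu_j$, and otherwise leaves $j$ as a token. Hence $\Delta f$ equals $\Delta g$ times a stochastic matrix. This proves the Lipschitz property.

For part 2, let $\Delta I=I^--I^+$. Then $f_j^--f_j^+=\tilde q_j\Delta I_j$ for $j\ne i$, and $f_i^--f_i^+=-z+\tilde q_i\Delta I_i$. Therefore

$$\Delta I_j=zP_{ij}+\sum_k(1-\tilde q_k)\Delta I_kP_{kj}.$$

The unique solution is $z$ times the expected number of visits to $j$ by a token leaving $i$. Both claims follow. ∎

### F. Proof of Proposition 1

*1) Choice of parameters.* Put $\lambda_{ii}=0$ and $\lambda_i=\sum_j\lambda_{ij}$. Given $\delta\in[0,1/7]^{M+1}$, solve the strictly diagonally dominant system

$$(1-\delta_i+\lambda_i)h_i=1+\sum_j\lambda_{ij}h_j .$$

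Considering the largest and smallest coordinates gives $1\le h_i\le7/6$. Define

$$s_i=\frac1{h_i},\qquad \Lambda_i=\sum_j\lambda_{ij}h_j,\qquad P_{ij}=\frac{\lambda_{ij}h_j}{\Lambda_i},\qquad q_i=\frac1{1+\Lambda_i}.$$

Then

$$s_i=q_i(1-\delta_i+\lambda_i)=q_i(1-\delta_i)+(1-q_i)\sum_jP_{ij}s_j. \tag{7}$$

Consider a token with stopping probabilities $q$. Let $e_i$ be the probability that, after leaving $i$, it stops before returning to $i$. Put

$$\omega_i=\Lambda_ie_i,\qquad v_i=\min\Big\{\frac13,\ \frac{3\omega_i}{4+3\omega_i}\Big\}.$$

A token visiting $i$ eventually stops at $i$ with probability $1/(1+\omega_i)$.

The vector $v$ depends continuously on $\delta$, and the expression below maps $[0,1/3]$ into $[0,1/7]$. By Brouwer's theorem, we can choose $\delta$ so that

$$\delta_i=\frac{(1-3v_i)(3+v_i)}{21(1-v_i)}\qquad\text{for all }i. \tag{8}$$

By (7), $1-s_i$ is the expected value of $\delta$ at the path where a token visiting $i$ stops. So $1-s_i\ge\delta_i/(1+\omega_i)$.

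If $\omega_i\le2/3$, then $1/(1+\omega_i)=3(1-v_i)/(3+v_i)$, and this lower bound equals $(1-3v_i)/7$. Otherwise $v_i=1/3$. In both cases,

$$s_i\le\tfrac37(2+v_i). \tag{9}$$

*2) The lottery.* Call path $i$ *light* if $(\Lambda_i-\frac14)e_i\ge\frac23$, and *heavy* otherwise. We protect each path $i$ independently with probability $p_i$, and use (4) with $\Gamma_i^+=\Gamma_i^-+z_i$, as specified next.

A light path has $\Lambda_i\ge11/12$, $v_i=1/3$ and $\delta_i=0$. Put $\bar q_i=1/(\frac34+\Lambda_i)$, so that $\bar q_i\le\frac{23}{20}q_i$. Set

$$p_i=q_i,\qquad z_i=(x-\bar q_iI/4)^+,\qquad \Gamma_i^-=q_i(x+I-z_i).$$

Since $q_i(1+\bar q_i/4)=\bar q_i$, we have

$$\Gamma_i^-=\min\{q_i(x+I),\ \bar q_iI\},\qquad \Gamma_i^+=\max\{q_i(x+I),\ x+\tfrac34\bar q_iI\}.$$

Moreover,

$$x-z_i\le\Gamma_i^-/4,\quad\text{with equality if }z_i>0. \tag{10}$$

For a heavy path, put $\bar q_i=q_i$ and $\gamma_i=\min\{5/(4s_i),\,1/q_i\}\ge1$. Set

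$$p_i=\gamma_iq_i,\qquad z_i=\max\{x-q_iI/4,\ x/\gamma_i\},\qquad \Gamma_i^-=q_iI.$$

In both cases Lemma 4 applies, with $\underline q_i=\frac34q_i$.

*3) Effect of releasing one path.* Take any stopping probabilities $\tilde q_j\in[\frac34q_j,\bar q_j]$, and define $\tilde e_j$ from them as we defined $e_j$. We claim that

$$\tfrac34e_j\le\tilde e_j\le\tfrac{23}{20}e_j. \tag{11}$$

To see this, fix an excursion of the unstopped walk away from $j$, and scale all stopping probabilities $q_k$ by $\xi$. The probability of stopping during the excursion is $1-\prod(1-\xi q_k)^+$, with one factor per visit. This function is increasing and concave in $\xi$, and vanishes at zero. Comparing $\xi=3/4$ and $\xi=23/20$ with $\xi=1$, and averaging over excursions, proves (11).

A token visiting $j$ now stops at $j$ with probability $1/\big(1+(1/\tilde q_j-1)\tilde e_j\big)$. For heavy $j$, this is at most $1/(1+\frac34\omega_j)\le1-v_j$. For light $j$, it is at most

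$$\frac{1}{1+\frac34(\Lambda_j-\frac14)e_j}\le\frac23=1-v_j .$$

Use the representation in Lemma 3 and the notation of Lemma 4. For $j\ne i$, we have $f_j^-\ge f_j^+$ in all slots, and path $j$ uses the same copy of its hidden state in both configurations. Monotonicity of $\ell_j$ gives

$$c_j^--c_j^+\le f_j^--f_j^+\le(1-v_j)z. \tag{12}$$

*4) Decomposition of $L$.* Put $\beta_i=\frac14-\delta_i>0$ and $D_i=f_i/q_i-g_i-I_i$. Since $\Lambda_if_i=(g_i+I_i-f_i)+D_i$, equations (4) and (7) give

$$\sum_i\lambda_{ij}f_i=s_jI_j+s_j\sum_iP_{ij}D_i,\qquad (\tfrac34+\lambda_i)f_i=s_i(g_i+I_i+D_i)-\beta_if_i.$$

Substituting in (3), for every rule we obtain $L=\sum_i\langle R_i,1\rangle$, where

$$R_i=\big(s_i(g_i+D_i)-\beta_if_i\big)c_i-D_i\sum_jP_{ij}s_jc_j. \tag{13}$$

Fix a slot, an outcome of the underlying randomness, and the status of all paths except $i$. Let $\bar R_i$ be the average of $R_i$ over the status of $i$. It suffices to prove

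$$\bar R_i\le\tfrac{12}7g_i^2+\tfrac54g_ib_i. \tag{14}$$

We omit the subscript $i$ below. Write $y=\Gamma^-(g,I^+)$, so that $f^+=y+z$ and $0\le z\le g$.

*5) Light paths.* Let $z^-=z_i(g,I^-)$. Since $I^-\ge I^+$, we have $z^-\le z$. Also $D^+=\Lambda z$, $D^-=-z^-$ and $\beta=1/4$.

When $i$ is released, the coefficient of its cost in (13) is $s(g-z^-)-f^-/4$. By (10), this is nonpositive. When $i$ is protected, (10) bounds the coefficient by $z(s/q-1/4)$.

Put

$$\sigma=s-\frac q4=\frac34q+(1-q)\sum_jP_{ij}s_j\le1 .$$

The first term of (13) then averages to at most $\sigma z(b+y+z)$. By (12), the second averages to

$$(1-q)\sum_jP_{ij}s_j\big(z^-c_j^--zc_j^+\big)\le(1-q)\sum_jP_{ij}s_j(1-v_j)z^2 .$$

Therefore

$$\bar R_i\le gb+\tfrac34q\,z(y+z)+(1-q)\sum_jP_{ij}s_j\,z\big(y+(2-v_j)z\big).$$

If $z=0$, (14) follows. Otherwise $y=4(g-z)$ by (10). Then $\frac34z(y+z)\le g^2$, and by (9),

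$$s_j\,z\big(y+(2-v_j)z\big)=s_j\,z\big(4g-(2+v_j)z\big)\le\frac{4s_jg^2}{2+v_j}\le\frac{12}7g^2 .$$

This proves (14) for light paths.

*6) Heavy paths.* Here $D^+=z/q-g$ and $D^-=-g$. Let $d=(1-p)(f^+-f^-)$. By conservation of mass, $f^+-f^-=\sum_{j\ne i}(f_j^--f_j^+)$, so $d\ge0$. The mean flow on $i$ is $f^+-d$.

Since $c\ge f$, Jensen's inequality shows that the first term of (13) averages to at most

$$s\gamma z(b+f^+)-\beta(f^+-d)^2.$$

Since $\gamma z\ge g$, we have $pD^+\ge(1-p)g$. By (12), the second term averages to at most

$$(1-p)g\sum_jP_{ij}s_j(c_j^--c_j^+)\le gd .$$

As $s\gamma\le5/4$, it remains to prove

$$W:=s\gamma zf^++gd-\beta(f^+-d)^2\le\tfrac{12}7g^2. \tag{15}$$

We first bound $d$. If $p=1$, then $d=0$. Otherwise $\gamma=5/(4s)\ge5/4$, and so $(1-p)/q\le\Lambda-\frac14$.

In Lemma 4, the stopping probability at $i$ is exactly $q$. A token leaving $i$ thus stops elsewhere with probability $\tilde e/(q(1+\Lambda\tilde e))$. Hence

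$$d\le z\,\frac{(\Lambda-\frac14)\tilde e}{1+(\Lambda-\frac14)\tilde e}.$$

By heaviness and (11),

$$(\Lambda-\tfrac14)\tilde e\le\tfrac{23}{20}\min\{\omega,\tfrac23\}=\frac{23v}{15(1-v)}.$$

In all cases, therefore,

$$d\le\varepsilon z,\qquad \varepsilon:=\frac{23v}{15+8v}\le\frac{23}{53}<\frac7{16}. \tag{16}$$

If $g=0$, then $z=d=0$ and (15) holds. By homogeneity, take $g=1$. The definition of $z$ leaves two cases.

*Case 1: $z=1/\gamma$.* Either $d=0$ or $z=4s/5$. Completing the square gives

$$W=s(f^+-d)-\beta(f^+-d)^2+(1+s)d\le\frac{s^2}{4\beta}+\frac45s(1+s)\varepsilon .$$

From (8), $4\beta=\dfrac{9+11v+12v^2}{21(1-v)}$. Together with (9), this yields

$$\frac{12}7-\frac{s^2}{4\beta}\ge\frac{v(132+225v+27v^2)}{7(9+11v+12v^2)}\ge\frac{44}{21}v .$$

The last inequality reduces to $447v\le191$, which holds for $v\le1/3$. On the other hand,

$$\frac45s(1+s)\varepsilon\le\frac{276}{245}\cdot\frac{(2+v)(13+3v)}{15+8v}\,v\le\frac{552}{265}v\le\frac{44}{21}v .$$

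Here the middle fraction increases in $v$ and equals $98/53$ at $v=1/3$. So (15) holds.

*Case 2: $z=1-y/4$.* Now $f^+=4-3z$, and (16) gives $f^+-d\ge4-\frac72z>0$.

By (8), $\delta\le\frac5{21}(1-3v)$, so $\beta\ge(1+60v)/84$. This is at least $\varepsilon/2$, because $15-58v+480v^2>0$. Using $X^2/2\ge X-1/2$ with $X=4-\frac72z$, we get

$$W\le\tfrac54z(4-3z)+\varepsilon\Big(z-\tfrac12\big(4-\tfrac72z\big)^2\Big)\le\tfrac54z(4-3z)+\tfrac{\varepsilon}{2}(9z-7).$$

The right side is affine in $\varepsilon\in[0,7/16]$. At $\varepsilon=0$, its maximum over $z$ is $5/3$. At $\varepsilon=7/16$, it satisfies

$$-\frac{15}4z^2+\frac{223}{32}z-\frac{49}{32}\le\frac{26209}{15360}<\frac{12}7 .$$

This proves (15), and hence (14), for heavy paths. Averaging (14) and summing over paths and discounted slots completes the proof. ∎

### G. Proof of Theorem 2

By the Arzelà–Ascoli theorem, the set of rules is compact under uniform convergence of $\Phi$. By Lemma 3, Assumption 1 and dominated convergence, the vector $(C,(G_{ij})_{i\ne j})$ depends continuously on the rule. The convex hull $\mathcal K$ of these vectors is therefore a compact subset of $\mathbb R^{M^2+M+1}$.

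Let $\bar C=\sum_i\big(\frac{16}7\|g_i\|^2+\frac53\langle g_i,b_i\rangle\big)$. Suppose that $\mathcal K$ misses the closed convex set $\{C\le\bar C,\ G\le0\}$. Strict separation then gives nonnegative weights with

$$\mu C+\sum_{i\ne j}\lambda_{ij}G_{ij}>\mu\bar C\qquad\text{on }\mathcal K .$$

By compactness, the inequality survives a small increase of all weights. We may thus take them all positive and normalize $\mu=3/4$. This contradicts Proposition 1.

So $\mathcal K$ contains an obedient point with $C\le\bar C$. By Carathéodory's theorem, it is a mixture of at most $M^2+M+2$ rules. Letting $C(g)$ approach $C^*$ gives $\mathrm{PoA}^*\le16/7$, and Theorem 1 gives equality. ∎

### H. Proof of Theorem 3

*1) The congestion operator.* Work in the space of Lemma 3. Let $\mathcal F_t$ be generated by $N(0{:}t)$, the reference policy's private randomness, and all reports and both copies of the hidden states before slot $t$. Let $\mathcal H$ be the Hilbert space of adapted processes with finite norm.

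For either copy of path $i$, define $(A_ix)(t)=\alpha_i(t-1)x(t-1)$. By (6) and independence, $\|A_i\|\le\tau$ on $\mathcal H$.

The congestion cost is $K_in_i$, where $K_i=a_i(\mathrm{Id}-A_i)^{-1}$. This operator preserves order and satisfies $\|K_i\|\le\kappa$. Also $K_ix\ge x$ for $x\ge0$.

If $u=K_i^*x$, then $a_i\langle x,u\rangle=\langle u-A_i^*u,u\rangle\ge(1-\tau)\|u\|^2$. Hence $\|K_i^*x\|^2\le\kappa\langle x,K_ix\rangle$, and so

$$\langle x,K_iy\rangle\le\kappa\langle x,K_ix\rangle+\tfrac14\|y\|^2. \tag{17}$$

*2) Upper bound.* Lemma 3 holds with $K_if_i$ as the congestion cost, using the same copy of the hidden state for $K_i$ as for $\ell_i$.

Given multipliers, take $\delta=0$ in Appendix F, so that $s_i=1$ and $\beta_i=1/4$. Protect path $i$ independently with probability $q_i$, and use

$$\Gamma_i^-=q_iI,\qquad \Gamma_i^+=x+q_iI .$$

Identity (13) still holds, now with $D_i^+=\Lambda_ig_i$ and $D_i^-=-g_i$. Condition on the other statuses, and let an overline denote the average over the status of $i$. Then

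$$\langle\bar R_i,1\rangle=\langle g_i,c_i^+\rangle-\tfrac14\overline{\langle f_i,c_i\rangle}+(1-q_i)\sum_jP_{ij}\langle g_i,c_j^--c_j^+\rangle .$$

Let $C_i=\langle g_i,K_ig_i+b_i\rangle$ and $y=q_iI_i^+$. We have $c_i^+\le K_ig_i+b_i+K_iy$. In both statuses, $c_i\ge f_i\ge y$. By (17), the first two terms sum to at most $(1+\kappa)C_i$.

By Lemma 4, $0\le f_j^--f_j^+\le g_i$, so $c_j^--c_j^+\le K_jg_i$. The last term is thus at most $\kappa\|g_i\|^2\le\kappa C_i$.

Summing gives $L\le(1+2\kappa)C(g)$. The argument of Appendix G, with congestion costs dominated by $K_iN_{\max}$, yields an obedient mechanism with $C\le\frac43(1+2\kappa)C(g)$.

*3) Lower bound.* Let $M=1$ and $N=1$. Path 0 has slope $a$, constant $\alpha_0=\tau$, and intrinsic cost $1-\eta$. Path 1 has slope 1, no carry-over, and intrinsic cost $(\kappa+1)m(t)$, where

$$m(t)=\max_{t'\le t}\big(1-n_1(t')\big).$$

Under every policy,

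$$c_1(t)\ge1+\kappa m(t)>1-\eta+\kappa m(t)\ge c_0(t).$$

So obedient policies use only path 0, and $(1-\rho)C\to1-\eta+\kappa$ as $\rho\to1$. Sending everyone to path 1 gives $(1-\rho)C^*\le1$. Let $\eta\to0$. ∎
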